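# The value of sensing in small-amplitude control of long-time averages near a stable limit cycle, with application to a wake model

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum-of-squares method of Huang, Jin, Lasagna, Chernyshenko and Tutty lowers a long-time average by a small feedback that uses the whole state at every instant. This paper determines how far that requirement can be reduced. The setting is a polynomial system near an exponentially stable limit cycle, with inputs bounded by a sufficiently small constant that is independent of the price of control. At every price and every sensor data rate, the least achievable cost equals the value of a convex auxiliary-function problem. If the phase response has the same minimal period as the cycle, this problem also gives the optimal cost of open-loop forcing, both from almost every initial state and from the worst one. For expensive control and a nonconstant phase response, the leading-order gain is an explicit parabola in the data rate until it saturates. The full-information optimum is attained exactly from a critical rate onwards, and this rate is at most of the order of the inverse price. In the Landau model of vortex shedding with Landau constant $c$, the best small open-loop forcing recovers, to leading order, the fraction $c^2/(1+c^2)$ of the full-information gain.

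## 1 Introduction

When an oscillating flow is too costly to stabilize, one may still try to lower its mean drag or fluctuation energy. Such averages can be bounded by auxiliary functions and sum-of-squares (SOS) optimization [2], and auxiliary-function bounds are sharp on compact trapping regions [3]. Huang et al. [1] turned this into a convex design method for the case in which control effort has a large price $1/\epsilon$. Their feedback has size $O(\epsilon)$ and lowers the bound by an amount proportional to $\epsilon$. They applied it to the limit cycle of a cylinder wake.

That design assumes full information on the state, although sensors are among the significant costs of implementation noted in [1]. This raises the question of how much of the gain is due to sensing. Near a limit cycle the only lasting uncertainty is in the phase. A controller can remove it by measurement, or it can spend input energy on synchronizing the oscillation with its own clock.

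Two lines of work bear on this question. The first concerns the data rate needed for stabilization or invariance [4, 5]. There are formulas for hyperbolic control sets [6] and lower bounds for chaotic ones [7]. The closest result involving a running cost is on invariance pressure [8], where upper and lower bounds are obtained and shown to agree for hyperbolic linear systems. Trade-offs between information and cost in stochastic systems are studied in [9–11]. The second line is optimal entrainment [12–14], which selects a periodic waveform in a reduced model so as to improve phase locking. To our knowledge, neither line gives the optimal average cost of an oscillator at a given data rate, or over all open-loop inputs.

We find both quantities for small inputs near an exponentially stable limit cycle. The open-loop results need one further condition, on the period of the phase response. The method is to add to the cost $s$ times the rate at which the input stretches phase differences. Let $C(s)$ be the best auxiliary-function lower bound for this augmented cost. The optimal cost at data rate $R$ is then $\sup_{s\ge0}\{C(s)-sR\}$. The best open-loop cost that can be guaranteed from every initial state is $\sup_{s\in\mathbb R}C(s)$. These identities hold for the unreduced equations at every price, and as $\epsilon\to0$ they can be evaluated in closed form.

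Several tools are borrowed. Counting inputs and comparing the count with the growth of volume comes from [4, 5]. Duality between auxiliary functions and optimal averages is known [3, 15], and auxiliary functions of tangent directions are used in [16]. The martingale argument for synchronization belongs to the theory of random circle maps [17, 18]. The derivative of the phase response governs the speed of entrainment in [13].

Section 2 recalls the design of [1] and introduces coordinates. Section 3 states the main theorems, and Section 4 extends them to systems containing the time derivative of the input. Section 5 treats the wake model and Section 6 draws conclusions. The main proofs are in the appendices.

## 2 Background

### 2.1 Small-feedback design

Consider the system and running cost

$$
\dot x=f(x)+G(x)u,\qquad \Phi(x,u)=\Phi_0(x)+\frac{u^T\Psi(x)u}{\epsilon}, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, all data are polynomial, and $\Psi$ is symmetric positive definite. The design in [1] uses

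$$
F_0=f\cdot\nabla V_0+\Phi_0-C_{0,SOS},\qquad
F_1=f\cdot\nabla V_1+Gu_1\cdot\nabla V_0+u_1^T\Psi u_1-C_{1,SOS}.
$$

Problem $O_0$ minimizes $C_{0,SOS}$ over polynomials $V_0$ such that $-F_0$ is SOS. Problem $O_1$ then minimizes $C_{1,SOS}$ over polynomials $V_1,u_1,S_0$ such that $-F_1+S_0F_0$ is SOS. Suppose that $C_{1,SOS}<0$ and that closed-loop trajectories stay in a fixed bounded region. By [1, Theorem 1], for each $a\in(0,1)$ and all small $\epsilon$, the feedback $u=\epsilon u_1(x)$ gives

$$
\bar\Phi\le C_{0,SOS}+a\,\epsilon\, C_{1,SOS}. \tag{2}
$$

### 2.2 Phase coordinates and the stretching rate

Throughout, $\dot x=f(x)$ has a limit cycle $\Gamma$ of period $2\pi/\omega$ whose nontrivial Floquet multipliers lie strictly inside the unit circle. The asymptotic phase $\theta\in\mathbb R/2\pi\mathbb Z$ is smooth near $\Gamma$ and satisfies $f\cdot\nabla\theta=\omega$ [19]. Choose transverse coordinates $y\in\mathbb R^{n-1}$ that vanish on $\Gamma$ and make $|y|^2$ a strict Lyapunov function of the transverse linearization. The system becomes

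$$
\dot\theta=\Omega(\theta,y,u),\qquad \dot y=Y(\theta,y,u),\qquad
\Omega(\theta,y,0)=\omega,\quad Y(\theta,0,0)=0. \tag{3}
$$

For a suitable $\kappa>0$, choose first $\rho\in(0,1]$ and then $\delta>0$ so small that, whenever $|y|\le\rho$ and $|u|\le\delta$,

$$
\begin{gathered}
\zeta^TY_y\zeta\le-2\kappa|\zeta|^2\ \text{ for all }\zeta,\qquad
|Y_\theta|,\ |\Omega_\theta|,\ |\Omega_y|\le\kappa/8,\\
|Y(\theta,0,u)|\le\kappa\rho/2,\qquad |Y(\theta,y,0)|\le\omega .
\end{gathered} \tag{4}
$$

Subscripts $\theta$ and $y$ denote derivatives. We fix any such $\rho$ and $\delta$. They do not depend on $\epsilon$ or on the cost.

Write a tangent vector in these coordinates as $(\xi,\xi p)$ with $\xi>0$. Under a given input it evolves by

$$
\dot\xi=\ell\,\xi,\qquad \dot p=Y_\theta+Y_yp-\ell p,\qquad \ell=\Omega_\theta+\Omega_yp . \tag{5}
$$

We call $\ell$ the *stretching rate*. It vanishes when $u=0$. By (4),

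$$
\frac{d|y|}{dt}\le-2\kappa|y|+\frac{\kappa\rho}{2},\qquad
\frac{d|p|}{dt}\le-\frac{7\kappa}{4}|p|+\frac{\kappa}{8}\quad(|p|\le1).
$$

Hence $\mathcal N=\{|y|\le\rho\}$ and $\mathcal K=\mathcal N\times\{|p|\le1\}$ are forward invariant for all inputs with $|u|\le\delta$.

Let $C_0$ be the mean of $\Phi_0$ on $\Gamma$. The equation $f\cdot\nabla W_0+\Phi_0=C_0$ has a smooth solution on $\mathcal N$, constructed in Appendix B. Define the *cost response* and the *phase response* by

$$
b(\theta)=G^T\nabla W_0\big|_\Gamma,\qquad Z(\theta)=G^T\nabla\theta\big|_\Gamma . \tag{6}
$$

## 3 Expensive control with limited information

### 3.1 Problem formulation

An *input* is a measurable function on $[0,\infty)$ with $|u(t)|\le\delta$. A *controller* is any rule that assigns an input to each initial state $x_0\in\mathcal N$. Let $N(T)$ be the number of distinct restrictions of these inputs to $[0,T]$. The *rate* of the controller and its cost are

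$$
\limsup_{T\to\infty}\frac{\ln N(T)}{T},\qquad
\bar\Phi(x_0)=\limsup_{T\to\infty}\frac1T\int_0^T\Phi\,dt .
$$

A device that has received $k$ bits by time $T$ has $N(T)\le2^k$, whatever its sensor and memory. Full-information feedback is included by allowing infinite rate. No causality is assumed in the lower bounds below, while the controllers that attain them are causal.

Define

$$
J(R)=\inf_{\text{rate}\le R}\ \sup_{x_0\in\mathcal N}\bar\Phi,\qquad
J_{\rm ae}=\inf_{u(\cdot)}\ \operatorname*{ess\,sup}_{x_0\in\mathcal N}\bar\Phi,\qquad
J_{\rm all}=\inf_{u(\cdot)}\ \sup_{x_0\in\mathcal N}\bar\Phi . \tag{7}
$$

The last two are open-loop problems, in which one input is used for all initial states. The value $J_{\rm all}$ corresponds to a guarantee like (2), which covers every trajectory.

### 3.2 The exact optimal cost

For $s\in\mathbb R$ put

$$
C(s)=\sup\big\{C:\ \exists V\in C^1(\mathcal K)\ \text{ with }\ \Phi+s\ell+\dot V\ge C\ \text{ on }\mathcal K\times\{|u|\le\delta\}\big\}, \tag{8}
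$$

where $\dot V$ is the derivative along (3) and (5). The constraint is affine jointly in $(V,s,C)$. In particular, $C(s)$ is concave.

**Theorem 1.** *Under the assumptions of Section 2.2, the following hold for every $\epsilon>0$.*

*(a) $J(\infty)=C(0)$, and for $0\le R<\infty$,*

$$
J(R)=\sup_{s\ge0}\{C(s)-sR\}.
$$

*Every controller of rate at most $R$ has $\bar\Phi(x_0)\ge J(R)$ for almost every $x_0\in\mathcal N$, and for almost every $x_0\in\Gamma$.*

*(b) If $Z$ has minimal period $2\pi$, then*

$$
J_{\rm ae}=\sup_{s\ge0}C(s)=J(0),\qquad J_{\rm all}=\sup_{s\in\mathbb R}C(s).
$$

*In each of these cases the infimum in (7) is attained. In (b), periodic inputs come arbitrarily close to $J_{\rm all}$.*

The proof is given in Appendix A.

**Remark 1.** These values can be approximated by SOS programming. Replace $p$ by the corresponding unit vector $v\in\mathbb R^n$. Then $\ell$ differs from $v^T\partial_x(f+Gu)v$ by the time derivative of $\ln(v\cdot\nabla\theta)$, which can be absorbed in $V$. After $C^1$ approximation of $V$ by a polynomial, the inequality in (8) is polynomial in $(x,v,u)$.

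The set $\mathcal K$ may be replaced by any compact subset containing $\{|y|\le\rho/2,\ |p|\le1/2\}$, since all trajectories eventually stay there. Choose such a subset described by polynomial constraints, including a ball constraint. By Putinar's theorem [20], a polynomial that is strictly positive on the resulting set has a weighted SOS representation. The SOS relaxations therefore converge to the values in Theorem 1.

### 3.3 The expensive limit

For $\mathbb R^m$-valued functions on $\Gamma$ let

$$
\langle v,w\rangle=\frac1{2\pi}\int_0^{2\pi}v^T\Psi^{-1}w\,d\theta ,
$$

with norm $\|\cdot\|$. Write $Z'=dZ/d\theta$ and $t_+=\max(t,0)$, and set

$$
\gamma=\tfrac14\|b\|^2,\qquad r_*=-\tfrac12\langle b,Z'\rangle .
$$

**Theorem 2.** *Under the assumptions of Section 2.2, let $Z$ be nonconstant, keep $\delta$ fixed, and let $\epsilon\to0$.*

*(a) Uniformly in $0\le r\le\infty$,*

$$
J(\epsilon r)=C_0-\epsilon\left[\gamma-\frac{(r_*-r)_+^2}{\|Z'\|^2}\right]+O(\epsilon^2). \tag{9}
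$$

*(b) There is a critical rate $R_c=\epsilon\,(r_*)_++O(\epsilon^{3/2})$ such that $J(R)=J(\infty)$ if and only if $R\ge R_c$. If $r_*<0$, then $R_c=0$ for all small $\epsilon$.*

*(c) If $Z$ has minimal period $2\pi$, then $J_{\rm ae}$ is given by (9) with $r=0$, and*

$$
J_{\rm all}=C_0-\epsilon\left[\gamma-\frac{r_*^2}{\|Z'\|^2}\right]+O(\epsilon^2).
$$

The proof is given in Appendix B.

**Remark 2.** If $C_{0,SOS}=C_0$, then (2) and (9) give $-C_{1,SOS}\le\gamma$. So $\gamma$ is the benchmark for full-information design. If $b\ne0$ and $\alpha$ is the angle between $b$ and $Z'$, part (c) says that the gain which can be guaranteed without a sensor is, to leading order, the fraction $\sin^2\alpha$ of this benchmark.

**Remark 3.** To leading order, $\epsilon r_*$ is the mean stretching rate of the best full-information input when it is replayed in open loop. Replacing $\Phi_0$ by $-\Phi_0$ reverses the sign of $r_*$. Suppose that $r_*\ne0$, that $Z$ has minimal period $2\pi$, and that $\epsilon$ is small. Then exactly one of the two tasks of lowering and raising the average can be done without a sensor and with no loss at all, from almost every initial state.

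## 4 Systems containing the rate of change of the input

The wake model of [1] has the form

$$
\dot x=f(x)+G(x)u+H\dot u \tag{10}
$$

with constant $H$, and its cost has constant $\Psi$. For (10) we take absolutely continuous inputs with $u(0)=0$. The variable $\tilde x=x-Hu$ satisfies

$$
\dot{\tilde x}=\mathcal F(\tilde x,u):=f(\tilde x+Hu)+G(\tilde x+Hu)u,
$$

with running cost $\Phi_0(\tilde x+Hu)+u^T\Psi u/\epsilon$.

**Corollary 1.** *Let $H$ and $\Psi$ be constant, and let (3)–(5) and (8) refer to the equation for $\tilde x$. Then Theorems 1 and 2 hold for (10), with (6) replaced by*

$$
b=G^T\nabla W_0-\omega\,(H^T\nabla W_0)',\qquad
Z=G^T\nabla\theta-\omega\,(H^T\nabla\theta)'\qquad\text{on }\Gamma .
$$

*Proof.* The appendices allow a smooth right-hand side $\mathcal F(x,u)$ and a smooth term $\Phi_0(x,u)$, and the inputs constructed there are smooth. In that setting $b$ and $Z$ are the $u$-derivatives at $u=0$ of $\Phi_0+\mathcal F\cdot\nabla W_0$ and $\mathcal F\cdot\nabla\theta$. Here this gives

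$$
b=G^T\nabla W_0+H^T(Df^T\nabla W_0+\nabla\Phi_0),\qquad
Z=G^T\nabla\theta+H^TDf^T\nabla\theta .
$$

Differentiating $f\cdot\nabla W_0+\Phi_0=C_0$ and $f\cdot\nabla\theta=\omega$ shows that, on $\Gamma$,

$$
Df^T\nabla W_0+\nabla\Phi_0=-\omega(\nabla W_0)',\qquad Df^T\nabla\theta=-\omega(\nabla\theta)'. \qquad\square
$$

## 5 Illustrative example

### 5.1 The model and its full-information design

Near onset, vortex shedding is commonly modelled by the Landau equation for a complex amplitude $A$. With one real input, take

$$
\dot A=(\sigma+i\omega_0)A-(1+ic)|A|^2A+u,\qquad \Phi=|A|^2+u^2/\epsilon, \tag{11}
$$

where $\sigma>0$ and $\omega=\omega_0-c\sigma>0$. The limit cycle is $|A|^2=\sigma$, so $C_0=\sigma$. Direct differentiation gives

$$
\theta=\arg A-c\ln(|A|/\sqrt\sigma),\qquad W_0=\ln|A| .
$$

Therefore

$$
b=\frac{\cos\theta}{\sqrt\sigma},\qquad
Z=-\frac{\sin\theta+c\cos\theta}{\sqrt\sigma},\qquad
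\gamma=\frac1{8\sigma},\qquad r_*=\frac1{4\sigma},\qquad
\|Z'\|^2=\frac{1+c^2}{2\sigma}.
$$

The design of [1] attains $\gamma$ here. Put $D=|A|^2-\sigma$. The choice $V_0=|A|^2/(2\sigma)$ solves $O_0$, with $C_{0,SOS}=\sigma$ and $F_0=-D^2/\sigma$. With $u_1=-\operatorname{Re}A/(2\sigma)$ and $C_{1,SOS}=-\gamma$,

$$
F_1=f\cdot\nabla V_1-\frac{D+\operatorname{Re}(A^2)}{8\sigma^2}.
$$

Modulo $D^2$, the operator $f\cdot\nabla$ acts by

$$
D\mapsto-2\sigma D,\qquad A^2\mapsto2i\omega A^2-2(1+ic)A^2D,\qquad A^2D\mapsto(2i\omega-2\sigma)A^2D .
$$

This action is invertible. Hence some real quartic $V_1$ makes $F_1$ a polynomial multiple of $F_0$, and the constraint of $O_1$ holds.

### 5.2 The gain with limited information

Theorem 2 gives

$$
J(\epsilon r)=\sigma-\frac{\epsilon}{8\sigma}\left[1-\frac{(1-4\sigma r)_+^2}{1+c^2}\right]+O(\epsilon^2).
$$

Both $J_{\rm ae}$ and $J_{\rm all}$ equal

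$$
\sigma-\frac{\epsilon}{8\sigma}\,\frac{c^2}{1+c^2}+O(\epsilon^2).
$$

For $c=0$, no small open-loop input yields any first-order gain. For the cylinder wake near onset $|c|$ is about 3 [21], so in this model about nine tenths of the gain can be had without a sensor. The remainder needs the rate $R_c=\epsilon/(4\sigma)+O(\epsilon^{3/2})$. This is, on average, about one bit every $4\sigma\ln2/\epsilon$ time units.

Two other models give the same open-loop fraction.

- Replace $u$ in the differential equation (11) by $gu+h\dot u$, with complex constants satisfying $g+i\omega h\ne0$. By Corollary 1, $b$ and $Z$ are shifted by a common phase and multiplied by $|g+i\omega h|$. The angle $\alpha$ is unchanged.
- Replace $|A|^2A$ by $BA$, where $\dot B=-\nu(B-|A|^2)$ and $\nu>0$. This is a quadratic model with a shift mode, of the kind introduced in [22]. The phase is unchanged and $W_0=\ln|A|-B/\nu$, so $b$ and $Z$ are unchanged.

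### 5.3 The condition on the period cannot be dropped

Let $f$ be the unforced field in (11), and consider

$$
\dot A=\big(1+u\operatorname{Re}(A^2)\big)f(A),\qquad \Phi=\operatorname{Re}A+u^2/\epsilon .
$$

Here $Z=\omega\operatorname{Re}(A^2)$ has period $\pi$, and $b=-\operatorname{Re}A\,\operatorname{Re}(A^2)$. Thus $C_0=0$, $r_*=0$ and $\gamma>0$, so $J(0)<0$ for small $\epsilon$. Under any single input, however, the solutions from $A_0$ and $-A_0$ remain opposite, and their costs have a nonnegative sum. Hence $J_{\rm ae}=J_{\rm all}=0$.

## 6 Conclusion

For small inputs near an exponentially stable limit cycle, limited sensing imposes exactly one constraint on long-time average control: the mean stretching rate of the phase cannot exceed the data rate. When the phase response has the full period, an open-loop guarantee for all initial states amounts to requiring that this mean be zero. Both problems have exact convex formulations and explicit solutions in the expensive limit. They show how much of the gain of the design in [1] needs a sensor, and how few bits suffice to recover it.

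The results concern finite-dimensional, exactly known models without noise. They do not cover inputs large enough to leave the neighbourhood of the cycle.

## Appendix A: Proof of Theorem 1

The proof uses only (3)–(5) and the smoothness of $\Phi$, with $Z=\partial_u\Omega(\theta,0,0)$. Constants $K$ may depend on the system and on $\epsilon$, but not on the input or its duration.

A *segment* is a solution in $\mathcal K$ on an interval $[0,T]$, together with its input. For a segment write

$$
\Lambda(t)=\int_0^t\ell\,dt',\qquad Q(t)=\Big(\int_0^t\Phi\,dt',\ \Lambda(t)\Big).
$$

A *pause* is an interval with $u=0$. It rotates all phases by the same angle and contracts $y$ exponentially.

A *horizontal arc* is a $C^1$ graph $y=y(\theta)$ in $\mathcal N$ with $|dy/d\theta|\le1$. Its *width* is the length of its phase interval. A closed graph over all phases is a *horizontal circle*. Every input preserves these classes, by (5) and the invariance of $\mathcal K$. If $p(0)$ is the slope of the arc, its width evolves as

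$$
L(t)=\int e^{\Lambda(t)}\,d\theta_0 . \tag{A.1}
$$

### A.1 Comparison of trajectories

**Lemma 1.**

*(i) For two segments with the same input, the increments of $Q_1$ and $Q_2$ over any time interval differ by at most $K(1+\int|x_1-x_2|\,dt)$, where the integral is over that interval.*

*(ii) If these segments end at the same phase, then for suitable lifts of the phases*

$$
|\theta_1(t)-\theta_2(t)|\le|y_1(t)-y_2(t)|\le e^{-\kappa t}|y_1(0)-y_2(0)|,
$$

*and $|Q_1(t)-Q_2(t)|\le K$ on $[0,T]$.*

*(iii) Given a state, an input on $[0,T]$ and a target phase, there is a pause of length at most $4\pi/\omega$ after which the input takes the state to the target phase.*

*Proof.* By (4) and (5),

$$
\frac d{dt}|p_1-p_2|\le-\kappa|p_1-p_2|+K|x_1-x_2| .
$$

Integrating this, and using that $\Phi$ and $\ell$ are Lipschitz, gives (i).

Put $\xi=\theta_1-\theta_2$ and $\zeta=y_1-y_2$. By (4),

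$$
|\dot\xi|\le\frac\kappa8(|\xi|+|\zeta|),\qquad \frac{d|\zeta|}{dt}\le\frac\kappa8|\xi|-2\kappa|\zeta| .
$$

The cone $|\zeta|\le|\xi|$ is therefore forward invariant. If the two solutions $x_1,x_2$ are distinct and $\xi(T)=0$, their difference lies outside the cone on all of $[0,T]$. The second inequality then gives the decay in (ii), and (i) gives the bound on $Q_1-Q_2$.

For (iii), compare the state after a pause of length $4\pi/\omega$ with the original state lifted by $2\pi$. Their difference has $\xi=2\pi\ge|\zeta|$, so $\xi$ stays positive under the input. As the pause varies from $0$ to $4\pi/\omega$, the lifted final phase thus changes continuously by more than $2\pi$. $\square$

To *match* a state to a segment means to apply (iii) with the input and final phase of that segment. By (ii), the matched trajectory reproduces the segment's function $Q$ up to an error $K$.

Let $\mathcal Q$ be the set of limits of $Q(T)/T$ along sequences of segments with $T\to\infty$. Write its points as $q=(\mu,\lambda)$.

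**Lemma 2.** *The set $\mathcal Q$ is compact and convex, contains $(C_0,0)$, and satisfies*

$$
C(s)=\min_{(\mu,\lambda)\in\mathcal Q}(\mu+s\lambda).
$$

*For each $q\in\mathcal Q$ there are segments of every length $T$ with $\max_{t\le T}|Q(t)-qt|=o(T)$.*

*Proof.* Compactness is immediate, and the input $u=0$ gives $(C_0,0)$.

Given $q\in\mathcal Q$ and $\eta\in(0,1)$, choose a segment of length $T_1\ge1/\eta$ with $|Q(T_1)/T_1-q|\le\eta$. Matching to it repeatedly produces a trajectory with $|Q(t)-qt|\le K\eta t+KT_1$. Since $\eta$ is arbitrary, the last assertion follows. Matching in turn to such segments for two points of $\mathcal Q$, with lengths $aT$ and $(1-a)T$, proves convexity.

Integrating the inequality in (8) gives $C(s)\le\min_{\mathcal Q}(\mu+s\lambda)$. Conversely, let $C$ be smaller than this minimum. There is $T_0$ such that $\int_0^T(\Phi+s\ell-C)\,dt>0$ for all segments with $T\ge T_0$. For $X\in\mathcal K$ define

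$$
W(X)=\inf_{T\ge0,\ u}\int_0^T(\Phi+s\ell-C)\,dt ,
$$

where the segment starts at $X$. The infimum can be restricted to $T\le T_0$, so $W$ is Lipschitz. Concatenation of inputs gives

$$
W(X(0))\le\int_0^t(\Phi+s\ell-C)\,dt'+W(X(t)).
$$

Hence $\Phi+s\ell+\dot W\ge C$ for all $|u|\le\delta$ at every interior point where $W$ is differentiable.

Replace $W$ by $W(\theta,ay,ap)$ with $a<1$ close to 1, and mollify. Since $\nabla W$ is bounded and the data are uniformly continuous, the resulting smooth function satisfies the same inequality on $\mathcal K$ with an arbitrarily small loss. Thus $C(s)\ge C$. $\square$

The minimax theorem on the compact convex set $\mathcal Q$ now gives

$$
\begin{aligned}
\sup_{s\ge0}\{C(s)-sR\}&=\min\{\mu:(\mu,\lambda)\in\mathcal Q,\ \lambda\le R\},\\
\sup_{s\in\mathbb R}C(s)&=\min\{\mu:(\mu,0)\in\mathcal Q\}.
\end{aligned} \tag{A.2}
$$

**Lemma 3.** *There is $K_*\ge1$ with the following property. Let a segment start on a horizontal arc, and let $L(t)$ be the width of that arc under the segment's input. Suppose that, for $t_0=0$ or for $t_0=T$,*

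$$
L(t_0)\int_0^Te^{\Lambda(t)-\Lambda(t_0)}\,dt\le1/K_* .
$$

*Then $L(t)\le K_*L(t_0)e^{\Lambda(t)-\Lambda(t_0)}$ on $[0,T]$, and every trajectory from the arc reproduces the segment's $Q$ up to an error $K_*$.*

*Proof.* Take the largest subinterval with endpoint $t_0$ on which $\int L\,dt\le1$. On it, Lemma 1(i) shows that the increments of $Q$ along any trajectory from the arc differ from those of the segment by at most a constant $K_1$. By (A.1), $L(t)\le e^{K_1}L(t_0)e^{\Lambda(t)-\Lambda(t_0)}$ there. For $K_*=2e^{K_1}$ this gives $\int L\,dt\le1/2$. The subinterval is therefore all of $[0,T]$. $\square$

### A.2 Synchronization in logarithmic time

An *$\eta$-reset* is an input of finite duration, together with a closed phase interval $I$ of length in $(0,\eta]$, having the following property. On every horizontal circle, the points whose final phase is outside $I$ form an arc of initial width at most $\eta$. We call this arc *exceptional*.

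**Lemma 4.** *If $Z$ has minimal period $2\pi$, then for every $\eta\in(0,1/2]$ there is an $\eta$-reset of duration at most $K\ln(1/\eta)$.*

*Proof.* Parametrize a horizontal circle by the final phase $\vartheta$. Its element of initial width is $e^{-\Lambda(T)}d\vartheta$. By Lemma 1(ii), the exceptional widths on any two horizontal circles differ by at most a fixed factor. It therefore suffices to treat $\Gamma$.

*Step 1: resets of unrestricted duration.* A constant input $u$ applied for a short time $t$ sends the point of $\Gamma$ with phase $\theta$ to the phase

$$
P(\theta)=\theta+t\big(\omega+Z(\theta)^Tu+O(|u|^2)\big)+O(t^2).
$$

Some finite set of indices with greatest common divisor 1 carries nonzero Fourier coefficients of $Z$. Choose a generic direction of $u$, then a small $|u|$, and then a small $t$. The same Fourier coefficients of $P(\theta)-\theta$ are then nonzero, so this function has minimal period $2\pi$.

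Apply in succession the maps $\theta\mapsto P(\theta+\beta_j)$, where the $\beta_j$ are independent uniform angles. The lengths $D_j$ of the successive images of an arc form a martingale in $[0,2\pi]$, because

$$
\frac1{2\pi}\int_0^{2\pi}\big(P(\beta+d)-P(\beta)\big)\,d\beta=d .
$$

The conditional variance of the next increment is $v(D_j)$, where

$$
v(d)=\frac1{2\pi}\int_0^{2\pi}\big(P(\beta+d)-P(\beta)-d\big)^2d\beta .
$$

The function $v$ is continuous, and it is positive on $(0,2\pi)$ by minimality of the period. The bounded martingale converges almost surely and $\mathbb E\,v(D_j)\to0$. Its limit is therefore $0$ or $2\pi$.

Partition the circle into finitely many arbitrarily short arcs. Their image lengths sum to $2\pi$, so one of these lengths tends to $2\pi$. Thus some finite composition maps the complement of a short arc into a short arc.

A pause of length $(\beta+2\pi k)/\omega$ rotates phases by $\beta$, and it sends $y$ uniformly to zero as $k\to\infty$. The composition is therefore a uniform limit of phase maps of actual inputs. This gives an $\eta$-reset for every $\eta>0$.

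*Step 2: the bound on the duration.* By Step 1 and (A.1), there are segments with $\Lambda(T)$ arbitrarily large and segments with $\Lambda(T)$ arbitrarily negative. Fix one of each, with $|\Lambda(T)|$ larger than the constant in Lemma 1(ii). Repeated matching produces two infinite trajectories and a number $a>0$ such that

$$
\pm\big(\Lambda(t_2)-\Lambda(t_1)\big)\ge a(t_2-t_1)-K\qquad(t_2\ge t_1).
$$

Let $\Sigma_T^\pm$ be their initial segments of length $T$. The integral in Lemma 3 is bounded independently of $T$ if we take $t_0=T$ for $\Sigma_T^+$ and $t_0=0$ for $\Sigma_T^-$. By Lemma 1(ii), this remains true for any trajectory with the same input and final phase. Lemma 3 therefore applies to arcs containing such a trajectory whenever $L(t_0)\le\eta_0$, for a fixed small $\eta_0>0$. Fix an $\eta_0$-reset from Step 1.

Apply the following three operations to $\Gamma$.

1. Apply the input of $\Sigma_T^+$. Let $z$ be the point of the image circle whose phase is the final phase of $\Sigma_T^+$.
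2. Pause and apply the fixed reset. By Lemma 1(iii), the pause can be chosen so that $z$ is exceptional.
3. Match a point of the non-exceptional arc to $\Sigma_T^-$.

At the end of the first operation, the exceptional arc contains $z$ and has width at most $\eta_0$. By Lemma 3, its initial width on $\Gamma$ is at most $Ke^{-aT}$. Its complement has width at most $\eta_0$ after the second operation, and hence at most $Ke^{-aT}$ after the third. The total duration is $2T+O(1)$. Taking $T=K\ln(1/\eta)$ with $K$ large completes the proof. $\square$

### A.3 Lower bounds

Let a controller have rate at most $R<\infty$, and take $p(0)=0$. On each circle $y=y_0$, every input satisfies $\int e^{\Lambda(T)}d\theta_0=2\pi$ by (A.1).

Fix $\eta>0$. Consider the initial states for which at least one of the $N(T)$ inputs gives $\Lambda(T)>(R+\eta)T$. They form a relatively open set, which meets each such circle in length at most

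$$
2\pi N(T)e^{-(R+\eta)T}.
$$

This is summable over large integers $T$. The Borel–Cantelli lemma and the boundedness of $\ell$ give $\limsup\Lambda(T)/T\le R$ almost everywhere on each circle, and so almost everywhere in $\mathcal N$. For these initial states every limit point of $Q(T)/T$ lies in $\mathcal Q\cap\{\lambda\le R\}$. By (A.2), this proves the lower bound in (a) and the lower bound for $J_{\rm ae}$. For $R=\infty$ the lower bound follows from Lemma 2 alone.

Now fix a single input. We claim that some point of $\Gamma$ has $\limsup\Lambda(T)/T\ge0$. Otherwise, at each point of $\Gamma$, $e^{\Lambda(t)}$ is integrable on $[0,\infty)$ and tends to zero. By Lemma 3, each point then lies in an open arc whose width tends to zero. Finitely many of these arcs cover $\Gamma$. This is impossible, because the image of $\Gamma$ always has width $2\pi$.

It follows that $\mathcal Q$ contains a point with $\lambda\ge0$ and $\mu\le\sup_{x_0}\bar\Phi$. By the case $R=0$ above, it also contains a point with $\lambda\le0$ and $\mu\le\sup_{x_0}\bar\Phi$. Convexity gives such a point with $\lambda=0$. By (A.2), this proves the lower bound for $J_{\rm all}$.

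### A.4 Controllers attaining the bounds

Let $q=(\mu,\lambda)$ attain the relevant minimum in (A.2). For $R=\infty$, let $q$ minimize $\mu$ over $\mathcal Q$. Let $\Sigma_k$ be the segment of length $k$ supplied by Lemma 2. Choose a nondecreasing sequence

$$
e_k=o(k),\qquad e_k\ge\ln(4K_*k),
$$

such that $|Q(t)-qt|\le e_k$ along every trajectory matched to $\Sigma_k$.

*Control at rate $R$.* At stage $k$, compute the pause that matches the current state to $\Sigma_k$. Round it to a grid of mesh $\omega^{-1}e^{-\lambda_+k-2e_k}$. Make the rounded pause, and then apply the input of $\Sigma_k$.

By the last condition in (4), pieces of unforced orbits are horizontal. The states after the exact and rounded pauses are therefore joined by a horizontal arc of width at most $e^{-\lambda_+k-2e_k}$. Lemma 3 applies, because $\Lambda(t)\le\lambda_+k+e_k$ and $ke^{-e_k}\le1/K_*$. The stage lasts $k+O(1)$ and costs $\mu k+o(k)$, uniformly in the state. Hence $\bar\Phi=\mu$ from every initial state.

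There are $e^{\lambda_+k+o(k)}$ possible pauses at stage $k$. If $j$ stages have begun by time $T$, then $j(j-1)/2\le T$. Consequently $\ln N(T)\le\lambda_+T+o(T)$, and the rate is at most $R$. This proves (a).

*Open-loop stages.* Now $\lambda\le0$. Put $\eta_k=e^{-3e_k}$, and design stage $k$ for trajectories that start on $\Gamma$. It consists of the $\eta_k$-reset of Lemma 4, followed by the matching of one endpoint $z$ of the non-exceptional arc to $\Sigma_k$. Its duration is $k+o(k)$. Call a trajectory *good* in this stage if its cost is $\mu k+o(k)$. All error terms below are uniform over trajectories.

Let $E_k\subset\Gamma$ be the exceptional arc, and let $I_k$ be the interval of final phases of its complement. By Lemma 3 with $t_0=0$, all trajectories from the complement are good, and $I_k$ has length at most $K_*e^{-2e_k}<1$.

Let $I_k'$ be the open interval of length $4\eta_k$ that adjoins $I_k$ at the final phase of $z$. If $\lambda=0$, then $\Lambda(t)-\Lambda(k)\le2e_k$ along the matched trajectory of $z$, and $4\eta_kke^{2e_k}\le1/K_*$. Lemma 3 with $t_0=k$ then shows that trajectories from $\Gamma$ ending in $I_k'$ are also good.

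Next consider any trajectory that starts the stage with $|y|\le\eta_k$. Compare it with the trajectory from $\Gamma$ that has the same final phase. By Lemma 1(ii), their initial phases differ by at most $\eta_k$ and their costs by at most $K$. Let $E_k'$ be the closed $\eta_k$-neighbourhood of the phase interval of $E_k$; its length is at most $3\eta_k$. We have shown:

1. If the initial phase is outside $E_k'$, the trajectory is good and its final phase lies in $I_k$.
2. If $\lambda=0$ and the final phase lies in $I_k'$, the trajectory is good.

Precede stage $k$ by a pause of length $o(k)$ that makes $|y|\le\eta_k$ from every state in $\mathcal N$. Prolonging it by at most one period lets us choose its angle of rotation freely.

*Almost every initial state.* Choose these angles independently and uniformly. For each $x_0$, the probability of starting stage $k$ in $E_k'$ is at most $3\eta_k/(2\pi)$, which is summable. By the Borel–Cantelli lemma and Fubini's theorem, some fixed sequence of angles makes almost every trajectory good in all but finitely many stages. This input attains $J_{\rm ae}=\mu$.

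*Every initial state.* Here $\lambda=0$. Choose the angle between stages $k$ and $k+1$ so that the rotated interval $I_k'$ contains $E_{k+1}'$. This is possible because $3\eta_{k+1}<4\eta_k$. The rotated $I_k$ is then disjoint from $E_{k+1}'$.

By statement 1, a trajectory that starts some stage $k$ outside $E_k'$ starts every later stage outside the corresponding interval, and is good from then on. Any other trajectory ends every stage $k$ in $I_k'$, and is always good by statement 2. Thus $\bar\Phi=\mu$ on all of $\mathcal N$, and this input attains $J_{\rm all}$.

Finally, repeat one fixed stage $k$, with one fixed pause chosen so that the rotated $I_k'$ contains $E_k'$. The same argument shows that this periodic input has $\sup_{x_0}\bar\Phi\le\mu+o(1)$ as $k\to\infty$. This proves (b).

The required properties of the segments and resets persist, with slightly larger errors, under small $L^1$ changes of their inputs. These pieces may therefore be chosen smooth and zero near their endpoints before the pauses between them are selected. All the inputs constructed above are then smooth and satisfy $u(0)=0$. $\square$

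## Appendix B: Proof of Theorem 2

We allow a smooth right-hand side $\mathcal F(x,u)$ and a cost $\Phi_0(x,u)+u^T\Psi(x)u/\epsilon$. Let $\mathcal L$ denote differentiation along (3) and (5) with $u=0$.

If a smooth function $\varphi$ on $\mathcal K$ has zero mean on the cycle $y=p=0$, then $\mathcal LW=\varphi$ has a smooth solution. The part $\varphi(\theta,0,0)$ is removed by integration in $\theta$. For the remainder $\tilde\varphi$, which vanishes on the cycle, take $-\int_0^\infty\tilde\varphi(X(t))\,dt$ along the unforced flow. This integral converges with all its derivatives. Indeed, $\theta(t)=\theta_0+\omega t$, while $y(t)$, $p(t)$ and their derivatives with respect to the initial data decay exponentially, by induction on the order in the variational equations. Taking $\varphi=C_0-\Phi_0(x,0)$ gives $W_0$, which does not depend on $p$.

Define on $\mathcal K$

$$
w_s=-\tfrac12\Psi^{-1}\,\partial_u\big(\Phi_0+\mathcal F\cdot\nabla W_0+s\ell\big)\big|_{u=0}.
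$$

On the cycle, $w_s=-\tfrac12\Psi^{-1}(b+sZ')$. The mean of $w_s^T\Psi w_s$ there is

$$
g(s)=\tfrac14\|b+sZ'\|^2=\gamma-sr_*+\tfrac14s^2\|Z'\|^2 .
$$

Solve $\mathcal LW_1=w_s^T\Psi w_s-g(s)$ and put $V=W_0+\epsilon W_1$. Expanding in $u$ and completing the square gives

$$
\Phi+s\ell+\dot V=C_0-\epsilon g(s)+\frac1\epsilon(u-\epsilon w_s)^T\Psi(u-\epsilon w_s)+O(|u|^2+\epsilon|u|). \tag{B.1}
$$

The remainder is uniform on $\mathcal K\times\{|u|\le\delta\}$ for $s$ in a bounded set, and its constant is independent of $\epsilon$. It is $O(|u-\epsilon w_s|^2+\epsilon^2)$. For small $\epsilon$ the square in (B.1) absorbs the first of these terms, so $C(s)\ge C_0-\epsilon g(s)-O(\epsilon^2)$.

Conversely, $u=\epsilon w_s(X)$ satisfies $|u|\le\delta$ for small $\epsilon$. Averaging (B.1) along a trajectory generated by this input, and using Lemma 2, gives the reverse inequality. Hence

$$
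C(s)=C_0-\epsilon g(s)+O(\epsilon^2) \tag{B.2}
$$

uniformly for bounded $s$.

Since $Z'\not\equiv0$, there is $s_1>0$ with $g(\pm s_1)>g(0)$. For small $\epsilon$, (B.2) gives $C(\pm s_1)<C(0)$. By concavity, every supremum in Theorem 1 may be restricted to $|s|\le s_1$, whatever the value of $R\ge0$. Parts (a) and (c) now follow from

$$
\min_{s\ge0}\{g(s)+sr\}=\gamma-\frac{(r_*-r)_+^2}{\|Z'\|^2},\qquad
\min_{s\in\mathbb R}g(s)=\gamma-\frac{r_*^2}{\|Z'\|^2}.
$$

For (b), Theorem 1 and concavity show that $J(R)=C(0)$ exactly when $R\ge C'(0+)$. Thus $R_c=(C'(0+))_+$. Concavity also gives

$$
\frac{C(h)-C(0)}h\le C'(0+)\le\frac{C(0)-C(-h)}h\qquad(h>0).
$$

Taking $h=\sqrt\epsilon$ and using (B.2) yields $C'(0+)=\epsilon r_*+O(\epsilon^{3/2})$. This proves (b). $\square$

## References

1. D. Huang, B. Jin, D. Lasagna, S. Chernyshenko and O. Tutty, Expensive control of long-time averages using sum of squares and its application to a laminar wake flow, arXiv:1602.05913.
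2. S. Chernyshenko, P. Goulart, D. Huang and A. Papachristodoulou, Polynomial sum of squares in fluid dynamics: a review with a look ahead, *Phil. Trans. R. Soc. A* 372 (2014).
3. I. Tobasco, D. Goluskin and C. R. Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, *Phys. Lett. A* 382 (2018).
4. G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran, Topological feedback entropy and nonlinear stabilization, *IEEE Trans. Automat. Control* 49 (2004).
5. F. Colonius and C. Kawan, Invariance entropy for control systems, *SIAM J. Control Optim.* 48 (2009).
6. A. Da Silva and C. Kawan, Invariance entropy of hyperbolic control sets, arXiv:1408.2416.
7. C. Kawan, Control of chaos with minimal information transfer, arXiv:2003.06935.
8. F. Colonius, J. A. N. Cossich and A. J. Santana, Bounds for invariance pressure, arXiv:1904.04768.
9. V. Kostina and B. Hassibi, Rate-cost tradeoffs in control, arXiv:1612.02126.
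10. E. U. Atay, V. Chandrasekaran and V. Kostina, Rate-cost tradeoffs in nonlinear control, arXiv:2604.20369.
11. V. Pacelli and E. A. Theodorou, Fundamental limits for sensor-based control via the Gibbs variational principle, arXiv:2603.18454.
12. T. Harada, H.-A. Tanaka, M. J. Hankins and I. Z. Kiss, Optimal waveform for the entrainment of a weakly forced oscillator, *Phys. Rev. Lett.* 105 (2010).
13. A. Zlotnik, Y. Chen, I. Z. Kiss, H.-A. Tanaka and J.-S. Li, Optimal waveform for fast entrainment of weakly forced nonlinear oscillators, *Phys. Rev. Lett.* 111 (2013).
14. S. Takata, Y. Kato and H. Nakao, Fast optimal entrainment of limit-cycle oscillators by strong periodic inputs via phase-amplitude reduction and Floquet theory, arXiv:2104.09944.
15. V. Gaitsgory and M. Quincampoix, Linear programming approach to deterministic infinite horizon optimal control problems with discounting, *SIAM J. Control Optim.* 48 (2009).
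16. H. Oeri and D. Goluskin, Convex computation of maximal Lyapunov exponents, *Nonlinearity* 36 (2023).
17. V. A. Antonov, Modeling of processes of cyclic evolution type. Synchronization by a random signal, *Vestnik Leningrad. Univ. Mat. Mekh. Astronom.* (1984).
18. V. A. Kleptsyn and M. B. Nalskii, Contraction of orbits in random dynamical systems on the circle, *Funct. Anal. Appl.* 38 (2004).
19. J. Guckenheimer, Isochrons and phaseless sets, *J. Math. Biol.* 1 (1975).
20. M. Putinar, Positive polynomials on compact semi-algebraic sets, *Indiana Univ. Math. J.* 42 (1993).
21. J. Dušek, P. Le Gal and P. Fraunié, A numerical and theoretical study of the first Hopf bifurcation in a cylinder wake, *J. Fluid Mech.* 264 (1994).
22. B. R. Noack, K. Afanasiev, M. Morzyński, G. Tadmor and F. Thiele, A hierarchy of low-dimensional models for the transient and post-transient cylinder wake, *J. Fluid Mech.* 497 (2003).
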